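# Packet-oblivious Routing without Pre-defined Routes Is Stable near the Capacity of Every Radio Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing protocol is *packet-oblivious* if each node acts only on its ID, a global clock, and the fields given at injection to the packets it holds: source, destination and injection time. Nodes keep no other state, write nothing into packets and create no control messages. We study such protocols in static multi-hop radio networks of unknown topology, where a packet stays with its sender until its addressee receives it.

We show that these restrictions cost an arbitrarily small fraction of the throughput when the protocol may choose the routes. For every $\epsilon>0$ and every bound on the IDs, we give a deterministic packet-oblivious protocol that is stable, on every connected network, against every adversary using at most a $1-\epsilon$ fraction of the capacity available to a centralized clairvoyant algorithm. The protocol does not know the burstiness. Its latency is polynomial in the ID bound, $1/\epsilon$ and the burstiness. Local computation is unrestricted.

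We also show that, without a bound on the IDs, latency cannot be kept bounded even at $3/4$ of the capacity. Finally, we extend the protocol to pre-defined routes, provided that packets may leave their routes at an arbitrarily small rate.

## 1 Introduction

A network is *stable* if its backlog of undelivered packets stays bounded. The traffic that some algorithm can keep stable determines the *capacity* of the network. A basic question is how much knowledge, memory and coordination the nodes need in order to approach it.

Worst-case stability was first studied in wired networks with routes fixed by an adversary [3, 6]. Aiello et al. [1] let the protocol choose the routes, and obtained stability at every rate below capacity by having neighbors exchange queue sizes.

In wireless networks, nearby transmissions interfere. The max-weight rule attains capacity for stochastic [17] and adversarial [15] traffic, but it solves a network-wide optimization problem. Shah, Shin and Tetali [16] gave a distributed throughput-optimal algorithm for single-hop traffic and symmetric interference, using randomness, carrier sensing and counters. Chlebus et al. [9] route adversarial traffic in radio networks by gossiping a description of each batch of packets and computing a common schedule. All of these algorithms rely on memory or on control communication.

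Much less is known without these resources, even on a single shared channel. There, Garncarek, Jurdziński and Kowalski obtained memoryless policies with rate $\Omega(1/\log n)$, and with constant rate for a bounded range of burstiness [13]. They also proved an $O(1/\log n)$ barrier for non-adaptive policies [12], a narrower class than the one considered here.

Cholvi, Garncarek, Jurdziński and Kowalski [10] studied packet-oblivious routing in multi-hop radio networks with pre-defined routes. Let $H$ be the conflict graph of the network and $\Delta^H_{in}$ its maximum in-degree. Their local-knowledge protocol sustains any load per link below $1/(e(\Delta^H_{in}+1))$. With full knowledge of the topology they sustain any load below $1/\chi(H)$. They proposed packets without pre-defined routes as a direction for further work.

**Our results.** We determine the optimal throughput in that setting. We give a deterministic packet-oblivious protocol, Parity-plus-Opt, that knows only $\epsilon$ and a bound on the IDs. On every connected network it is stable, with polynomial latency, up to a $1-\epsilon$ fraction of the capacity (Theorem 1). The benchmark is the best joint routing and scheduling by an algorithm that sees the whole network and the future (Theorem 2). To our knowledge, no constant fraction of this benchmark was known to be attainable by a packet-oblivious protocol in unknown networks. We also show that the ID bound is needed for bounded latency (Theorem 3).

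A variant, Parity-plus-Routes, handles pre-defined routes if packets may leave them at an arbitrarily small rate (Theorem 4). In particular, it sustains load $(1-\epsilon)/\chi_f(H)$ per link, where $\chi_f\le\chi$ is the fractional chromatic number. Table 1 summarizes the comparison.

| Algorithm | Routes | Required knowledge | Traffic kept stable |
|---|---|---|---|
| USS-plus-Alg [10] | pre-defined | bounds on links and degree | load per link below $1/(e(\Delta^H_{in}+1))$ |
| Coloring-plus-Alg [10] | pre-defined | full topology | load per link below $1/\chi(H)$ |
| Parity-plus-Opt | chosen by the protocol | ID bound, $\epsilon$ | all, up to $1-\epsilon$ of capacity |
| Parity-plus-Routes | pre-defined, with detours at a small rate | ID bound, $\epsilon$ | all, up to $1-\epsilon$ of the capacity along the routes |

*Table 1: Packet-oblivious protocols for multi-hop radio networks.*

The main idea is that a backlog can serve as memory. A few packets can be delivered by a blind walk at negligible cost. If there are many, the parities of their counts in different injection windows form a write-once memory, and a successful transmission flips one bit of it. Since routes are free, this memory can be handed to every node that needs it. A node can also detect a hidden terminal by sending a packet to a common neighbor.

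We borrow several tools. The pattern of batching, gossiping and scheduling comes from [9]. The blind walk adapts universal traversal sequences [2]; Braverman [8] used related sequences for routing with rewritable headers. Signaling through deliberate interference is familiar from beeping networks [11] and multiplayer bandits [7].

Section 2 defines the model, and Section 3 builds memory out of packets. Section 4 presents the protocol and its optimality. Section 5 treats pre-defined routes, and Section 6 concludes. Three proofs are deferred to the Appendix.

## 2 Model and Problem Definition

**Wireless radio network.** The network is a connected undirected graph $G$ on $n\ge2$ nodes, identified with distinct IDs in $[N]=\{1,\dots,N\}$. Each edge gives two directed *links*. Rounds are synchronous and numbered from $0$.

In each round a node either listens or transmits one of its packets, addressed to some ID $y$. The transmission *succeeds* if $y$ is a neighbor, $y$ listens, and no other neighbor of $y$ transmits. The packet then moves to $y$, and disappears at once if $y$ is its destination. Otherwise it stays with the sender. Overhearing has no effect.

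The retention of failed packets is implicit in [10]. It can be realized by link-layer acknowledgments, which never collide in this model [4].

**Conflict graphs.** A link $(x,y)$ *blocks* another link $(x',y')$ if $x=y'$ or $x$ is a neighbor of $y'$. This relation is the conflict graph $H$. A set of links can succeed simultaneously exactly when it is *conflict-free*, that is, none of its links blocks another.

**Routing protocols.** A packet carries its source, its destination (different from the source) and its injection round. These fields never change.

A *packet-oblivious protocol* is a function from a node's ID, the round number and the multiset of packets the node holds to the node's action. As the definition in [10] permits, the stored packets may influence both what is sent and when. A *local-knowledge* protocol may depend on $N$, but not on $G$ or the adversary. Nodes are not told their neighbors.

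**Adversaries.** A *schedule* for a set $X$ of packets starts with all of them at their sources and delivers them, using a conflict-free set of links in each round. Let $\mathrm{OPT}(X)$ be the length of a shortest schedule. Then $\mathrm{OPT}$ is monotone in $X$, and is at least the number of packets of $X$ with any one source.

Let $X_I$ be the set of packets injected during an interval $I$ of rounds. For $b\ge1$, a *$(\rho,b)$-adversary* may produce any injection sequence with
$$\mathrm{OPT}(X_I)\le\rho|I|+b\qquad\text{for every interval } I.$$
Theorem 2 shows that $\rho=1$ is the capacity. The *latency* of a protocol, for given $G$, $\rho$ and $b$, is the supremum of the time from injection to delivery over all such sequences and all packets.

## 3 Packets as memory

From now on, $N\ge512$ is a power of two. Fix an integer $k\ge1$, called the *level*, and put
$$T=N^{k+30},\qquad w=N^{12}(N/4)^k,\qquad F=T/w=4^kN^{18},$$
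$$\mu=2^kN^6,\qquad B=2N\mu,\qquad S=\frac{5T}{2^kN^{11}},\qquad U=2N^6 .$$
We have $2wB=4S/5$ and $3F\le S/5$. Also, $2N^2US=20T/(2^kN^3)$ and $\mu\le T/(2^kN^3)$. Hence
$$3F+2wB\le S,\tag{1}$$
$$2N^2US+\mu\le T/(2^kN^2).\tag{2}$$

This section concerns one *batch*: the undelivered packets injected during a given interval of $T$ rounds. We assume that they start at their sources and that only the procedures below move them. The procedures run in rounds reserved for them in advance, which need not be consecutive.

Split the injection interval into $F$ *windows* of length $w$. A *commodity* is a source–destination pair $(s,z)$. A *block* is the set of batch packets with a given commodity and window. The blocks of a commodity are ordered from oldest to youngest.

A commodity is *oversized* if one of its blocks has more than $2w$ packets. A node ignores a commodity if it holds more than $2w$ packets of one of its blocks. Thus oversized commodities never move, and no other commodity is ever ignored. In the rest of this section we disregard oversized commodities.

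### 3.1 Moving packets without memory

**Definition 1.** A sequence $(x_1,y_1),\dots,(x_U,y_U)$ of pairs of IDs defines a *walk* from any node of a graph. At step $i$, the walk moves to $y_i$ if it is at $x_i$ and $y_i$ is a neighbor of $x_i$; otherwise it stays. The sequence is *universal* if, in every graph on a subset of $[N]$, the walk from every node visits that node's whole component.

**Lemma 1.** *There is a universal sequence of length $U=2N^6$.*

*Proof.* See Appendix A. ∎

All nodes use the lexicographically first universal sequence. A *sweep* takes at most $N^2US$ rounds. For each commodity, and for $i=1,\dots,U$ in turn, it has $S$ rounds in which only $x_i$ may transmit. In each of them, $x_i$ transmits to $y_i$ a *loose* packet of that commodity, if it has one. Such a transmission succeeds exactly when $y_i$ is a neighbor. Figure 1 gives three rules for deciding which packets are loose. Each looks only at what the node currently holds.

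For a vector $a=(a_1,\dots,a_F)$ of block sizes, define $\mathrm{core}(a)$ in two steps. First round every entry down to a multiple of $4$. Then, if $h$ entries are non-zero, set the oldest $h\bmod B$ of them to zero.

> **Trim.** If $s$ holds the vector $a$, then $a_j-\mathrm{core}(a)_j$ packets of block $j$ are loose at $s$. At other nodes all packets are loose.
>
> **Spread.** If $s$ holds packets of $h$ blocks, the oldest $(h-B/2)\bmod B$ of these blocks are loose at $s$. At any other node, all blocks present except the $\mu$ oldest are loose. Steps with $y_i=z$ are left idle.
>
> **Recall.** Nothing is loose at $s$. At other nodes all packets are loose.

*Figure 1: The three sweeps, for a commodity $(s,z)$.*

**Lemma 2.**

*(a) Suppose that all packets of $(s,z)$ are at $s$, with block sizes $a$. Then Trim leaves $\mathrm{core}(a)$ at $s$ and delivers the other packets, which number at most $S$.*

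*(b) If at most $S$ packets of $(s,z)$ are away from $s$, then after Recall each of them is at $s$ or delivered.*

*Proof.* (a) We first check that $\mathrm{core}(a')=\mathrm{core}(a)$ whenever $\mathrm{core}(a)\le a'\le a$. Let $J$ be the support of $\mathrm{core}(a)$. Rounding $a'$ down gives the entries of $\mathrm{core}(a)$ on $J$. Outside $J$ it gives fewer than $B$ non-zero entries, all older than those in $J$. Since $B$ divides $|J|$, exactly these entries are then set to zero.

So the core does not change as loose packets leave $s$ or return to it. There are at most $3F+2wB\le S$ loose packets. Hence they move together along the walk from $s$, which reaches $z$.

(b) Each step is long enough to move all loose packets held by $x_i$. So each packet follows the walk from its initial position until it meets $s$ or $z$. ∎

A commodity is *heavy* if it still has packets after Trim. Its number of non-empty blocks is then a positive multiple of $B$, and every block size is a multiple of $4$. Let $C(s,z)$ be the component of $s$ in $G-z$. Undelivered packets of $(s,z)$ can never leave $C(s,z)$.

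**Lemma 3.** *After Trim and Spread, every non-empty block of a heavy commodity $(s,z)$ lies entirely at one node and has size divisible by $4$. Every node of $C(s,z)$ holds at least $\mu$ of these blocks. The blocks at $s$ are younger than all the others.*

*Proof.* Initially $s$ holds $qB$ blocks for some $q\ge1$, and the oldest $B/2=N\mu$ are loose. Call the loose blocks the *convoy*. Whenever $s$ holds its youngest $qB-B/2$ blocks and packets of at most $B/2$ older ones, its rule marks exactly the older ones as loose.

When the convoy first reaches another node, that node keeps the $\mu$ oldest convoy blocks. These are older than the rest of the convoy, so later visits do not change what the node keeps.

The convoy has at most $wB\le S$ packets. It therefore moves as a whole along the walk from $s$ in $G-z$, and visits all of $C(s,z)$. It does not run out, since fewer than $N$ nodes must be supplied. Its remainder stays where the walk ends. Blocks are dropped oldest first, which gives the last claim whether or not the walk ends at $s$. ∎

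A node *owns* a block if it holds at least two of its packets. It is *equipped* if it owns at least $\mu$ blocks of some commodity. Its *cells* are the $\mu$ oldest blocks it owns of the lexicographically first such commodity, numbered $1,\dots,\mu$.

The *cargo* of a heavy commodity $(s,z)$ consists of the blocks at $s$ after Spread, except the $\mu$ oldest. By Lemma 3, cargo is younger than every other batch packet of its commodity. The *demand* $d_{sz}\le2T$ is the number of cargo packets; it is $0$ for commodities that are not heavy.

### 3.2 Communicating through parities

Join two equipped nodes if their distance in $G$ is at most $2$. Call the resulting components *groups*. Different groups are at distance at least $3$. For a heavy commodity $(s,z)$, the set $C(s,z)$ lies within one group.

The procedure Poll spreads *facts* within each group. The possible facts are:

- "$\{u,v\}$ is an edge", for each pair of IDs;
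- "bit $j$ of $d_{sz}$ is $1$", for each commodity and bit position;
- one further fact, called the *alarm*.

Their number is at most $N^2((k+30)\log_2N+3)\le kN^3$.

A node *jams* by transmitting any packet to its own ID, which causes interference but moves nothing. Some nodes holding packets outside the batch may *object*; Section 4 specifies which. Poll is shown in Figure 2. It has at most $N^2+(N+1)kN^5\le\mu$ steps, of one round each.

> Number the steps $1,2,\dots$ in the order below. To *probe* $y$ in step $r$ is to transmit a packet of cell $r$ to $y$.
>
> 1. For each pair $(x,y)$ of IDs there is a step in which $x$, if equipped, probes $y$. It regards $y$ as a neighbor if the cell of this step is odd afterwards.
> 2. For each iteration $i=0,\dots,N$, each fact $\varphi$ and each pair $(x,y)$, there is a step $(i,\varphi,x,y)$. Every node that *announces* $\varphi$ jams in it. Node $x$ probes $y$ if it is equipped and does not announce $\varphi$.
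> 3. An equipped node $x$ *records* $\varphi$ in iteration $i$ if, for some neighbor $y$, its cell for step $(i,\varphi,x,y)$ is even afterwards.
> 4. In iteration $0$, equipped nodes announce their incident edges and the 1-bits of their own demands, and objecting nodes announce the alarm. In iteration $i\ge1$, equipped nodes announce what they recorded in iteration $i-1$.

*Figure 2: The procedure Poll. A cell is odd or even according to how many of its packets the node holds.*

**Lemma 4.** *Suppose that Poll is run after Trim and Spread.*

*(a) Ownership does not change, cargo does not move, and each block loses at most one packet. After step $r$, cell $r$ of a node is odd exactly when that node made a successful probe in step $r$.*

*(b) All nodes of a group $K$ record the same facts in iteration $N$. Apart from the alarm, these are exactly the edges with an endpoint in $K$ and the 1-bits of the demands with source in $K$.*

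*(c) The group $K$ records the alarm if some node within distance $2$ of $K$ objects throughout Poll. It does not record the alarm if no node ever objects.*

*Proof.* (a) Every cell starts with an even number of packets, at least $4$, and is used for a probe at most once. A successful probe leaves an odd number, at least $3$, with the owner. The packet sent is either delivered or is the only packet of its block at the receiver. So the receiver's owned blocks are unaffected. No cargo block is a cell.

In particular, a node can read its neighbors, its demands and its earlier records from the packets it holds. The neighbors found in item 1 are correct, because those steps have a single transmitter.

(b), (c) Suppose that the same set $A$ of nodes announces $\varphi$ throughout iteration $i$, and let $x$ be equipped. If $x\in A$, then $x$ does not probe. Its cells for $\varphi$ stay even, and since it has a neighbor, it records $\varphi$. If $x\notin A$, its probe of a neighbor $y$ fails exactly when $y$ or a neighbor of $y$ is in $A$. So $x$ records $\varphi$ exactly when $A$ has a node within distance $2$ of $x$.

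The announcers can vary within an iteration only for the alarm in iteration $0$. There the same argument shows that a permanent objector within distance $2$ makes $x$ record the alarm, and that nobody records it in the absence of objectors.

From iteration $1$ on, only equipped nodes announce. Each iteration therefore preserves records and passes them to the equipped nodes within distance $2$. After $N$ such iterations, every node of $K$ has recorded exactly the union of the records made in $K$ in iteration $0$. ∎

## 4 A local-knowledge routing algorithm

The burstiness is unknown, so all levels run side by side, and a packet that one level fails to deliver passes to the next. We write $T_k$, $w_k$ and $S_k$ for the parameters of level $k$. Note that $T_{k+1}=NT_k$.

Round $t$ is a *data round* if $N\nmid t$. It is a *control round of level $k$* if $t\equiv2^{k-1}N\pmod{2^kN}$. These sets of rounds are pairwise disjoint.

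*Phase $p$ of level $k$* is the interval $[pT_k,(p+1)T_k)$. Its batch consists of the undelivered packets injected during phase $p-2$ of the same level, and is empty if $p<2$. During the phase, these packets have ages strictly between $T_k$ and $3T_k$. So no packet belongs to two batches at the same time.

Split each phase into $N$ equal *parts*. The *middle* consists of all parts but the first and the last. It contains at least $(1-3/N)T_k$ data rounds. Each part contains $T_k/(2^kN^2)$ control rounds of level $k$. By (2), this is enough for two sweeps and Poll.

The algorithm is shown in Figure 3. Schedules are written as lists of triples (sender, receiver, commodity) for each round.

> 1. In the level-$k$ control rounds of the first part, run Trim, Spread and Poll. A node objects whenever it holds a packet of the current batch of a higher level.
> 2. In the $i$-th data round of the middle, each equipped node reads from its cells the facts recorded in iteration $N$.
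>    - It computes the lexicographically first shortest schedule for the recorded demands in the recorded graph.
>    - If there is no alarm and this schedule has at most $(1-3/N)T_k$ rounds, the schedule is the node's *plan*. Otherwise the node has no plan.
>    - If round $i$ of its plan has the node send commodity $c$ to $y$, it transmits its youngest batch packet of $c$ to $y$.
> 3. In the level-$k$ control rounds of the last part, run Recall and then Trim.

*Figure 3: One phase of level $k$ of Parity-plus-Opt.*

A node with no executable instruction listens. A node with instructions from several levels obeys the highest; Lemma 6 shows that this never happens. Ties between packets are broken by a fixed rule. Every action is thus a function of the node's ID, the round, its packets and $N$. So Parity-plus-Opt is a local-knowledge packet-oblivious protocol.

### 4.1 Stability of the Parity-plus-Opt algorithm

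Call a phase *proper* if all packets of its batch are at their sources when it starts. Lemmas 2–4 apply to the first part of a proper phase, because other levels neither move its packets nor use its control rounds.

**Lemma 5.** *Consider a proper phase of level $k$.*

*(a) After Poll, the nodes of a group $K$ either all have no plan or all have the same plan. A plan is a valid schedule in $G$ whose senders lie in $K$. It exists if $K$ recorded no alarm and the cargo $Y$ with sources in $K$ has $\mathrm{OPT}(Y)\le(1-3/N)T_k$.*

*(b) During the middle, as long as the plans of the phase have been carried out successfully, the equipped nodes and the contents of their cells do not change, and every packet chosen in item 2 is cargo.*

*(c) Suppose that these plans are carried out successfully to the end. Then the phase ends with every undelivered batch packet at its source. If, in addition, no commodity is oversized and every group has a plan, the whole batch is delivered.*

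*Proof.* (a) By Lemma 4, the nodes of $K$ solve the same instance. In any schedule, a packet of a heavy commodity $(s,z)$ with $s\in K$ is sent only by nodes of $C(s,z)\subseteq K$. The links leaving such nodes, and the conflicts among them, are determined by the edges with an endpoint in $K$. So $Y$ has the same schedules in the recorded graph as in $G$.

(b) We use induction on the rounds. When the plan asks a node to send commodity $c$, the node holds cargo of $c$. Its youngest batch packet of $c$ is therefore cargo. The packet is either delivered or reaches a node that already owns $\mu$ older, non-cargo blocks of $c$. So, for every node, the commodities of which it owns at least $\mu$ blocks stay the same, and the $\mu$ oldest owned blocks of each stay untouched.

(c) When the last part begins, the cargo of each heavy commodity is either delivered or unmoved. The packets away from the source belong to the original convoy or were sent in the source's own probes. They number at most $wB+\mu\le S$. By Lemma 2, Recall and Trim leave every undelivered packet at its source.

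If the cargo was delivered, the remaining packets of the commodity lie in at most $B/2+\mu<B$ blocks. Their core is zero, so the final Trim delivers all of them. Commodities that are neither heavy nor oversized were delivered by the first Trim. ∎

The data rounds are shared by all levels. We now show that the alarm keeps the levels apart.

**Lemma 6.** *For every injection sequence, all phases are proper and all plans are carried out successfully.*

*Proof.* Let $t$ be the first round in which a transmission planned by a proper phase does not take place or fails. Put $t=\infty$ if there is none.

Every phase that starts no later than $t$ is proper, by induction on its starting time. Indeed, a packet of its batch has been moved only by lower-level phases that have already ended. By Lemma 5(c), these left it at its source. So it suffices to show that $t=\infty$.

Suppose that $t$ is finite. Call a group *active* if it has a plan and $t$ lies in the middle of its phase. By Lemma 5(b), the instructions in round $t$ are exactly those of the plans of the active groups, and each is executable.

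We claim that two active groups $K$ and $K'$ are at distance at least $3$. For groups of the same level this holds by definition. Otherwise, let $K$ have level $k$ and $K'$ level $j>k$. The parts of a level-$j$ phase have length $T_{j-1}$, a multiple of $T_k$. So the whole phase of $K$ lies within one middle part of the phase of $K'$.

By Lemma 5(b), every node of $K'$ held its level-$j$ cells, and hence objected, throughout the Poll of $K$. Since $K$ has a plan, it recorded no alarm. Lemma 4(c) now gives the claim.

Thus no node has two instructions in round $t$. Moreover, no sender of one group equals or neighbors a receiver of another. Each plan is conflict-free on its own, so all transmissions planned for round $t$ take place and succeed. This is a contradiction. ∎

We can now prove the main result.

**Theorem 1.** *Let $N\ge512$ be a power of two, and let $G$ be any connected network with IDs in $[N]$. For every $\rho\le1-4/N$ and every $b\ge1$, Parity-plus-Opt is stable against every $(\rho,b)$-adversary. Its latency is at most $3N^{31}b^{4/3}$, and its backlog is at most $4nN^{31}b^{4/3}$.*

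*Proof.* Let $k\ge1$ be least with $w_k\ge b$. We show by induction on $p$ that phase $p$ of level $k$ delivers its whole batch.

By the induction hypothesis, every packet present during phase $p$ has age below $3T_k\le T_{k+1}$. So the batches of higher levels are empty, nobody objects, and no group records the alarm.

The packets of a block share a source and were injected within $w_k$ rounds. So a block has at most $\rho w_k+b\le2w_k$ packets, and no commodity is oversized.

The cargo $Y$ of any group was injected within $T_k$ rounds. Since $b\le w_k\le T_k/N$,
$$\mathrm{OPT}(Y)\le\rho T_k+b\le(1-3/N)T_k .$$
Hence every group has a plan. Lemmas 5 and 6 complete the induction.

The latency is therefore at most $3T_k$, and the backlog is at most $n(3T_k+b)$. If $k>1$, then $(N/4)^{k-1}\le w_{k-1}<b$. Since $N\le(N/4)^{4/3}$, in all cases $T_k=N^{31}N^{k-1}\le N^{31}b^{4/3}$. ∎

**Corollary 1.** *For every $\epsilon>0$ and $M$, there is a packet-oblivious protocol that is stable on all connected networks with IDs in $[M]$ against all $(1-\epsilon,b)$-adversaries, for all $b$. Its latency is polynomial in $M$, $1/\epsilon$ and $b$.*

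*Proof.* Take the least power of two $N\ge\max\{512,M,4/\epsilon\}$. ∎

### 4.2 Optimality of the Parity-plus-Opt algorithm

In the next theorem, an *algorithm* is any way of moving packets under the radio rules. It may be centralized and may know all future injections.

**Theorem 2.** *Let $G$ be any connected network.*

*(a) For $\rho>1$, no algorithm is stable against all $(\rho,1)$-adversaries.*

*(b) Suppose that some algorithm keeps the backlog of an injection sequence at most $Q$. For $0<\rho\le1$, slow the sequence down by moving each injection from round $t$ to round $\lfloor t/\rho\rfloor$. The result is a sequence of a $(\rho,nQ+1)$-adversary.*

*Proof.* (a) Inject packets at rate $\rho$ at one node, all destined for the same neighbor.

(b) Take an interval $I$ of the original sequence. Replay the algorithm's successful transmissions of packets of $X_I$ during $I$. At most $Q$ packets remain, and they can be delivered one by one in fewer than $n$ rounds each. Thus $\mathrm{OPT}(X_I)\le|I|+nQ$. Finally, an interval $I'$ of the slowed sequence receives the injections of at most $\rho|I'|+1$ consecutive original rounds. ∎

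So Parity-plus-Opt keeps stable any traffic that any algorithm can keep stable, once that traffic is slowed by the factor $1-4/N$. Its only information about the network is the ID bound, and this cannot be removed.

**Theorem 3.** *For every packet-oblivious protocol defined on all positive integer IDs, there are a network with at most six nodes and a number $b$ such that its latency against $(3/4,b)$-adversaries is unbounded.*

*Proof.* See Appendix B. ∎

## 5 Extension of the results to pre-defined routes

Now let each packet also carry a *route*, a simple path from its source to its destination. For a set $X$ of packets, let $\ell_e$ be the number of their routes that use link $e$. Define
$$\chi^*(X)=\min\Big\{\sum_J y_J \;:\; y\ge0,\ \sum_{J\ni e}y_J\ge\ell_e\text{ for all }e\Big\},$$
where $J$ ranges over the conflict-free sets of links. When all loads equal $1$, this minimum is $\chi_f(H)$.

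A *routed $(\rho,b)$-adversary* satisfies $\chi^*(X_I)\le\rho|I|+b$ for every interval $I$. Every schedule that follows the routes has length at least $\chi^*(X)$. So, by the proof of Theorem 2, $\rho=1$ is again the capacity for algorithms that follow the routes.

Cargo packets are no longer interchangeable, so we need a schedule with a short description. The next lemma combines pipelining, as in [5], with rounding at a vertex of a polytope, as in [14].

**Lemma 7.** *Let $X$ be partitioned into bundles of at most $\beta$ packets, where $\beta\ge1$. Let $v_j(e,i)$ count the packets of bundle $j$ whose $i$-th link is $e$. From these numbers and the conflicts among the links used, one can compute a class $g(j)\in[N^2]$ for each bundle and a sequence of conflict-free sets, called a frame, with the following property.*

*Repeat the frame $N^2+N$ times. A packet of bundle $j$ is due on its $i$-th link in repetition $g(j)+i-1$. If every listed link sends a due packet whenever it has one, then $X$ is delivered. The total length is at most $(1+1/N)\chi^*(X)+4N^9\beta$.*

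*Proof.* See Appendix C. ∎

Parity-plus-Routes is obtained from Parity-plus-Opt by the following changes.

1. Multiply $T$, $F$, $\mu$, $B$ and $S$ by $N^{14}$, leaving $w$ unchanged.
2. Split the injection interval of a batch into $N^{11}$ equal subintervals. A bundle is the cargo of one commodity from one subinterval. In place of a demand, the source announces the bits of the numbers $v_j(e,i)$ for its bundles and of the index of its oldest cargo window.
3. Use the schedule of Lemma 7, computed in a fixed way, in place of the shortest schedule. The conditions for it to be a plan are unchanged. A listed link sends a due cargo packet, if it has one.
4. In Trim, the loose packets of a block are those with the lexicographically first routes. Up to exchanging identical packets, the same packets are then loose whenever they return to the source.

**Theorem 4.** *Let $N$ and $G$ be as in Theorem 1. For every $\rho\le1-8/N$ and every $b\ge1$, Parity-plus-Routes is stable against every routed $(\rho,b)$-adversary, with latency at most $3N^{45}b^{4/3}$. By any round $t$, at most $t/N^8$ packets have deviated from their routes.*

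*Proof.* The scaling preserves (1), (2) and $T_{k+1}=NT_k$. At most $N^{16}$ numbers are announced, each at most $2T_k$. So the number of facts is at most
$$N^{16}\big((k+44)\log_2N+3\big)\le kN^{17},$$
and Poll still has at most $\mu$ steps.

A node recognizes cargo from the announced window index. It can tell whether a cargo packet is due from the packet's fields and the recorded facts. The senders on a route from $s$ to $z$ lie in $C(s,z)$. Thus a plan is still common to its group, is valid in $G$, has its senders in the group, and moves only cargo. Lemma 5(b), Lemma 5(c) and Lemma 6 follow as before.

Let $k$ be least with $w_k\ge b$, and repeat the induction of Theorem 1. Links leaving one node conflict pairwise, so again no commodity is oversized. Bundles have at most $\beta=2T_k/N^{11}$ packets. Hence the schedule of each group has length at most
$$(1+1/N)(1-7/N)T_k+8T_k/N^2\le(1-3/N)T_k .$$
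So every batch of level $k$ is delivered, and now $T_k\le N^{45}b^{4/3}$.

A packet that is never moved in a control round follows its route. In a phase of level $j$, each Trim moves at most $S_j$ packets of a commodity. Spread, Poll and Recall together move at most $S_j$ more. So control rounds move at most $3N^2S_j=15T_j/(2^jN^9)$ packets per phase. By round $t$, at most $t/T_j$ phases of level $j$ with non-empty batches have begun. Summing over $j$ gives at most $15t/N^9\le t/N^8$ packets. ∎

The bound on deviations is relative to elapsed time. Under very light traffic, most packets may deviate.

**Corollary 2.** *Suppose that, as in [10], every link lies on at most $r|I|+b$ of the routes injected in any interval $I$, and that routes are simple paths. If $r\le(1-8/N)/\chi_f(H)$, then Parity-plus-Routes is stable, with latency polynomial in $N$ and $b$ and the same bound on deviations.*

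*Proof.* We have $\chi^*(X_I)\le\chi_f(H)(r|I|+b)$ and $\chi_f(H)\le N^2$. ∎

For example, a tree of maximum degree $\Delta$ has $\chi(H)\le6\Delta$: color each link by its direction, the depth of its sender modulo $3$, and the index of its lower endpoint among its siblings. So Corollary 2 gives load $\Omega(1/\Delta)$ per link on the trees used in [10] to limit fixed local-knowledge transmission schedules to $O(1/\Delta^2)$.

## 6 Conclusions and future work

When the protocol may choose the routes, a radio network can be run arbitrarily close to capacity, with polynomial latency, without node memory, rewritable headers, control messages or knowledge of the topology.

The construction shows what is possible and is not meant to be practical. Its exponents are large, its nodes compute schedules and the universal sequence by exhaustive search, and it assumes a static, fault-free network. It would be interesting to relax each of these points. We also leave open whether a single protocol, given only the ID bound, can handle every $\rho<1$, and what can be achieved if packets do not carry their injection times.

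## References

[1] W. Aiello, E. Kushilevitz, R. Ostrovsky, A. Rosén. Adaptive packet routing for bursty adversarial traffic. *J. Comput. Syst. Sci.* 60(3), 2000.

[2] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

[3] M. Andrews, B. Awerbuch, A. Fernández, F. T. Leighton, Z. Liu, J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *J. ACM* 48(1), 2001.

[4] R. Bar-Yehuda, A. Israeli, A. Itai. Multiple communication in multihop radio networks. *SIAM J. Comput.* 22(4), 1993.

[5] D. Bertsimas, D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. *J. Algorithms* 33(2), 1999.

[6] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, D. P. Williamson. Adversarial queuing theory. *J. ACM* 48(1), 2001.

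[7] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[8] M. Braverman. On ad hoc routing with guaranteed delivery. arXiv:0804.0862, 2008.

[9] B. S. Chlebus, V. Cholvi, P. Garncarek, T. Jurdziński, D. R. Kowalski. Routing in wireless networks with interferences. *IEEE Commun. Lett.* 21(9), 2017.

[10] V. Cholvi, P. Garncarek, T. Jurdziński, D. R. Kowalski. Optimal packet-oblivious stable routing in multi-hop wireless networks. arXiv:1909.12379, 2019.

[11] A. Cornejo, F. Kuhn. Deploying wireless networks with beeps. *DISC*, 2010.

[12] P. Garncarek, T. Jurdziński, D. R. Kowalski. Local queuing under contention. *DISC*, 2018.

[13] P. Garncarek, T. Jurdziński, D. R. Kowalski. Stable memoryless queuing under contention. *DISC*, 2019.

[14] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.

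[15] S. Lim, K. Jung, M. Andrews. Stability of the max-weight protocol in adversarial wireless networks. *IEEE/ACM Trans. Netw.* 22(6), 2014.

[16] D. Shah, J. Shin, P. Tetali. Efficient distributed medium access. arXiv:1104.2380, 2011.

[17] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control* 37(12), 1992.

## Appendix A. Proof of Lemma 1

We follow the probabilistic argument of [2]. By adding isolated nodes, we may assume that the graph has node set $[N]$. Choose the pairs independently and uniformly from $[N]^2$.

On a component with $c\le N$ nodes, the walk is a symmetric irreducible Markov chain that moves to each neighbor with probability $1/N^2$. Its stationary distribution is uniform, so the expected return time to any node $v$ is $c$.

Let $h(u,v)$ be the expected time to reach $v$ from $u$. If $u$ is a neighbor of $v$, conditioning on the first step from $v$ gives $c\ge1+h(u,v)/N^2$. Hence $h(u,v)\le N^3$. Summing along a path, $h(u,v)\le N^4$ for any two nodes of the component.

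By Markov's inequality, from any position the walk misses $v$ during $2N^4$ steps with probability at most $1/2$. So it misses $v$ during $2N^6$ steps with probability at most $2^{-N^2}$. There are at most $2^{N(N-1)/2}N^2<2^{N^2}$ choices of graph, start and target. Hence some sequence works for all of them. ∎

## Appendix B. Proof of Theorem 3

Consider the one-edge networks $\{1,2\}$ and $\{3,4\}$. We may assume that on both the latency against $(3/4,1)$-adversaries is at most an integer $D\ge1$, since otherwise we are done.

Split time into *slots* of $101D$ rounds. *Burst $j$* injects one packet in each round $t\not\equiv0\pmod4$ among the first $100D$ rounds of slot $j$. These $75D$ packets go from $1$ to $2$ if $j$ is odd, and from $3$ to $4$ if $j$ is even. Run alone on its one-edge network, a burst is delivered within its slot, and its source addresses at most $101D$ IDs.

Take $100\cdot101D$ candidate IDs greater than $5$. For every $J$, some candidate is addressed in at most $J/100$ of the first $J$ of these runs. So one candidate $y$ has this property for infinitely many $J$.

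Let $G$ have the edges $\{1,2\}$, $\{3,4\}$, $\{1,y\}$, $\{3,y\}$ and $\{5,y\}$. Inject every burst whose run does not address $y$. Also inject a packet from $5$ to $y$ in every third round. The links $(1,2)$ and $(3,4)$ can be used together, so
$$\mathrm{OPT}(X_I)\le75D\Big(\frac{|I|}{202D}+2\Big)+\frac{|I|}3+1\le\frac34|I|+150D+1 .$$

By induction on time, nodes $2$, $4$ and $y$ never hold a packet. Nodes $1$ and $3$ begin each slot empty and, having no memory, behave exactly as in the separate runs.

For infinitely many $J$, node $1$ or node $3$ therefore transmits in at least $0.99\cdot75DJ$ of the first $101DJ$ rounds. This is a fraction greater than $0.73$. Node $5$ cannot reach $y$ in those rounds. It delivers packets in fewer than a $0.27$ fraction of the rounds, while they arrive at rate $1/3$. So its backlog, and hence the latency, is unbounded. ∎

## Appendix C. Proof of Lemma 7

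Put $q=N^2$, and let $m$ be the number of bundles. Each vector $v_j$ has at most $N^3$ coordinates $(e,i)$. Consider the polytope in variables $\xi_{jg}\ge0$, for $g\in[q]$, given by
$$\sum_g\xi_{jg}=1\quad\text{for all }j,\qquad\qquad\sum_j\xi_{jg}v_j=\frac1q\sum_jv_j\quad\text{for all }g.$$
It contains the point $\xi_{jg}=1/q$, so it has a vertex. A vertex has at most $m+qN^3$ positive coordinates. Hence at most $qN^3=N^5$ bundles are *split*, that is, have more than one positive coordinate. Let $g(j)$ be the least $g$ with $\xi_{jg}>0$.

In any repetition, for each $i$, at most one class is due on its $i$-th link. So the unsplit bundles make at most
$$\sum_i\frac1q\sum_jv_j(e,i)=\frac{\ell_e}{q}$$
packets due on link $e$. The split bundles add at most $N^5\beta$.

Take an optimal basic solution $y$ of the program defining $\chi^*(X)$, restricted to the links used. At most $N^2$ of its entries are non-zero. The frame lists each set $J$ exactly $\lceil y_J/q\rceil$ times, and then each used link alone $N^5\lfloor\beta\rfloor$ times. Every link appears often enough to send all its due packets. By induction on the repetitions, every packet crosses each link of its route when it is due.

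Routes have fewer than $N$ links, so $q+N$ repetitions suffice. Their total length is at most
$$(q+N)\Big(\frac{\chi^*(X)}q+N^2+N^7\beta\Big)\le\Big(1+\frac1N\Big)\chi^*(X)+4N^9\beta .\qquad∎$$
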